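\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\uK}{\underline{K}}
\newcommand{\uPhi}{\underline{\Phi}}

\title{Sharp bounds for non-convex stochastic gradient descent\\ with logarithmic step sizes and warm restarts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to an absolute constant, the worst-case expected squared gradient norm of stochastic gradient descent (SGD) on $L$-smooth non-convex functions, for every schedule of steps at most $1/L$ and every distribution of the returned iterate. We then let the negative curvature have its own bound $\rho\le L$. With initial gap $\Delta$ and noise variance $\sigma^2$, the known rate for the logarithmic step size is $\sigma\sqrt{L\Delta/T}$. We show that one warm restart at a random time improves it to $\sigma\sqrt{\rho\Delta/T}$ at the last iterate, which is optimal among all stochastic first-order methods. The randomness is necessary. Equal logarithmic cycles lose a factor of order exactly $(L/\rho)^{1/4}$, and the best deterministic schedule loses a factor of order exactly $\ln(eL/\rho)$, even if the best iterate is chosen in hindsight.
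\end{abstract}

\section{Introduction}
Stochastic gradient descent (SGD) \cite{rm} is the basic method for training large non-convex models. A guarantee for it depends on two choices: the step sizes, and the rule that selects the returned iterate.

Many schedules are in use. They include geometric decay \cite{ge,wang} and the cosine step size with warm restarts of Loshchilov and Hutter \cite{sgdr}. Shamaee, Fathi Hafshejani and Saeidian \cite{source} proposed the logarithmic step size $\eta_t=\eta_0(1-\ln t/\ln T)$. Suppose that $f$ is $L$-smooth, the initial gap is $\Delta$, and the noise variance is $\sigma^2$. Their main theorem states that, for $\eta_0=1/(cL)$ with $c>1$, an iterate $\bar x_T$ drawn with probability proportional to $\eta_t$ satisfies\footnote{The second term is printed in \cite[Theorem 3.1]{source} with an extra factor $1/L$, which enters when $\eta_0$ is substituted in the last line of the proof. We quote what the proof gives.}
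\begin{equation}\label{old}
\E\|\nabla f(\bar x_T)\|^2=O\left(\frac{cL\Delta\ln T}{T}+\frac{\sigma^2}{c\ln T}\right).
\end{equation}
For large $T$ and the best $c$, this is $O(\sigma\sqrt{L\Delta/T})$. Equivalently, $O(L\Delta\sigma^2/\eps^4)$ steps bring the left side below $\eps^2$. Ghadimi and Lan \cite{gl} proved this rate for constant steps, and Li et al.\ \cite{li} for cosine steps. Wang et al.\ \cite{wang} studied output distributions that favor late iterates, and such distributions also motivate \cite{source}.

The exponent of $T$ cannot be improved. Drori and Shamir \cite{ds} proved this for SGD, and Arjevani et al.\ \cite{arj} for all methods. The constant $L$, however, bounds both the positive and the negative curvature, and the latter may have a much smaller bound $\rho$. Davis and Drusvyatskiy \cite{dd} analyzed SGD for such weakly convex functions. Their bounds control the gradient at a proximal point, which SGD does not compute. The gradient at the iterate can be larger by a factor of order $L/\rho$. For the gradient at a computed point, the best result we know is the method SGD4 of Allen-Zhu \cite[Theorem 4]{az}. It solves a sequence of regularized problems and uses
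\begin{equation}\label{sgd4}
O\left(\frac{L\Delta+\sigma^2\log^3(1/\eps)}{\eps^2}+\frac{\rho\Delta\sigma^2}{\eps^4}\right)
\end{equation}
stochastic gradients. For unmodified SGD, we know of no earlier bound with a better leading term than $L\Delta\sigma^2/\eps^4$. A worst-case formula for arbitrary short-step schedules was recently found by Grimmer and Shen \cite{gs}, for the final objective value of a convex function. Table \ref{tab} lists the earlier leading terms together with ours.

\begin{table}[t]
\centering
\begin{tabular}{|l|l|c|c|}
\hline
Method & Output & Order of $\Gamma$ & Reference\\
\hline
Constant, cosine or logarithmic steps & $p_t\propto\eta_t$ & $O(L)$ & \cite{gl,li,source}\\
SGD4 (regularized subproblems) & its own & $O(\rho)$ & \cite{az}\\
\hline
Best deterministic schedule & $p_t\propto\eta_t$ & $\Theta(L)$ & Section \ref{sec:lower}\\
Equal logarithmic cycles & best rule & $\Theta(\sqrt{L\rho})$ & New\\
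Best deterministic schedule & best rule & $\Theta(\rho\ln^2(eL/\rho))$ & New\\
Logarithmic steps, one random restart & last iterate & $\Theta(\rho)$ & New\\
\hline
\end{tabular}
\caption{As $\eps\to0$, reaching $\E\|\nabla f\|^2\le\eps^2$ takes $\Gamma\Delta\sigma^2/\eps^4$ steps. Here $p_t$ is the probability of returning the $t$-th iterate, and all SGD steps are at most $1/L$.}
\label{tab}
\end{table}

\subsection{Contribution}
\begin{itemize}
\item We extend (\ref{old}) to every schedule and every output distribution (Theorem \ref{main}). Under the hypotheses of \cite{source}, the new bound is attained up to an absolute constant for each such pair (Theorem \ref{tight}). For general $\rho$, it is attained up to a factor $O(\ln(eL/\rho))$.
\item We show that a warm restart from $\bar x_T$ multiplies the noise term of (\ref{old}) by $\rho/L$, at the price of an additive term of order $1/T$ (Corollary \ref{logcor}). With a geometric last cycle, unmodified SGD attains (\ref{sgd4}) with $\ln^2(eL/\rho)$ in place of the cubed logarithm (Corollary \ref{complexity}).
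\item We find the order of the complexity of the warm restart algorithm of \cite{source}, and of the best deterministic schedule (Corollary \ref{complexity} and Theorem \ref{lower}). The latter is
\[
\Theta\left(\frac{L\Delta}{\eps^2}+\frac{\rho\Delta\sigma^2}{\eps^4}\ln^2\frac{eL}{\rho}\right).
\]
Thus a random schedule beats every deterministic one in the leading term, by a factor that is unbounded in $L/\rho$.
\end{itemize}

Section 2 gives the assumptions and the step sizes. Section 3 contains the upper bounds and Section 4 the lower bounds. Section 5 concludes. The lemmas and corollaries are proved in Appendix A.

We use the following notation.
\begin{itemize}
\item $\|\cdot\|$ is the Euclidean norm, and $\kappa=L/\rho$.
\item $A\lesssim B$ means $A\le CB$ for an absolute constant $C$, and $A\asymp B$ means $A\lesssim B\lesssim A$. No hidden constant depends on the dimension, the schedule, or $L,\rho,\Delta,\sigma$.
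\item A function $F$ has curvature in $[a,b]$ if $F-\frac a2\|\cdot\|^2$ and $\frac b2\|\cdot\|^2-F$ are convex.
\end{itemize}

\section{Problem Set-Up}
We minimize a function $f:\R^d\to\R$, starting from a given point $x_1$, by the iteration
\begin{equation}\label{sgd}
x_{t+1}=x_t-\eta_tg_t,\qquad t=1,\dots,N.
\end{equation}
The main example is $f=\frac1n\sum_{i=1}^nf_i$ and $g_t=\nabla f_{i_t}(x_t)$, with independent uniform indices $i_t$. Fix $\Delta,\sigma>0$ and $0<\rho\le L$. The following assumptions hold throughout.
\begin{itemize}
\item \textbf{Assumption 1.} The gradient of $f$ is $L$-Lipschitz, and $f$ has curvature in $[-\rho,L]$.
\item \textbf{Assumption 2.} Given the history before step $t$, the noise $\xi_t=g_t-\nabla f(x_t)$ satisfies $\E_t\xi_t=0$ and $\E_t\|\xi_t\|^2\le\sigma^2$.
\item \textbf{Assumption 3.} $f(x_1)-f^*\le\Delta$, where $f^*=\inf f$.
\end{itemize}
Every $L$-smooth function satisfies Assumption 1 with $\rho=L$. That case is the setting of \cite{source}.

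We need two standard facts \cite[Section 2.1]{nest}. If $F$ is convex with $M$-Lipschitz gradient, then
\begin{equation}\label{coco}
F(x)\ge F(y)+\langle\nabla F(y),x-y\rangle+\frac{\|\nabla F(x)-\nabla F(y)\|^2}{2M}.
\end{equation}
If $F$ has curvature in $[a,b]$, then
\begin{equation}\label{lip}
x\mapsto x-\eta\nabla F(x)\quad\text{is Lipschitz with constant }\max\{|1-\eta a|,|1-\eta b|\}.
\end{equation}
For $F=f$ and $0<\eta\le1/L$, this constant is $1+\rho\eta$.

\subsection{The Step Sizes}
A \emph{schedule} is a deterministic list $\eta_1,\dots,\eta_N\in(0,1/L]$. Zero steps do not move the iterate, so we omit them. The \emph{length} and the \emph{noise factor} of a schedule are
\[
S=\sum_{t=1}^N\eta_t,\qquad V=\sum_{t=1}^N\frac{\eta_t^2}{\bigl(1/L+\sum_{j>t}\eta_j\bigr)^2}.
\]

\begin{definition}
A \emph{cooling cycle} is a schedule with $2/\rho\le S\le3/\rho$.

For $T\ge2$ and $0<\eta_0\le1/L$, the \emph{logarithmic cycle} of \cite{source} is
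\[
\eta_t=\eta_0\left(1-\frac{\ln t}{\ln T}\right)=\gamma\ln\frac Tt,\qquad t=1,\dots,T-1,\qquad\gamma=\frac{\eta_0}{\ln T}.
\]

For $0<\theta\le1$, the \emph{geometric cycle} is built from its last step backwards by the rule $\eta_t=\min\{1/L,\ \theta(1/L+\sum_{j>t}\eta_j)\}$, until its length first reaches $2/\rho$.
\end{definition}

The next lemma collects the properties of these cycles.

\begin{lemma}\label{cycles}
\begin{enumerate}
\item[(a)] A logarithmic cycle has $S\asymp\gamma T$, $\sum_t\eta_t^2\le2\gamma^2T$ and $V\lesssim(1+\sqrt{LS})/T$. There is an absolute constant $C_0$ such that, for $T\ge C_0\kappa\ln(e\kappa)$, some $\eta_0\le1/L$ makes it a cooling cycle. This cycle has $V\lesssim\sqrt\kappa/T$.
\item[(b)] Repeat a logarithmic cycle, fix an iterate, and let $\Lambda(n)$ be the sum of the $n$ steps immediately before it. Then $\Lambda(n')\lesssim(n'/n)^2\Lambda(n)$ whenever $1\le n\le n'$ and both sums are defined.
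\item[(c)] The geometric cycle is a cooling cycle. It has $O(\kappa+\theta^{-1}\ln(e\kappa))$ steps and $V\lesssim\theta\ln(e\kappa)$.
\end{enumerate}
\end{lemma}

\section{Algorithm and convergence}
We consider two kinds of warm restart. The first repeats one cycle $l$ times, as in \cite{source}. The second is Algorithm \ref{alg}, which interrupts a schedule at a random time and finishes with a cooling cycle. If the first schedule is logarithmic, the restart point is the output $\bar x_T$ of (\ref{old}). The plan of first making a proximal gradient small and then refining one point is that of SGD4 \cite{az}. Here both stages consist only of steps (\ref{sgd}) on $f$.

\begin{algorithm}[ht]
\caption{SGD with One Random Warm Restart}\label{alg}
\KwIn{a point $x_1$, a schedule $\eta_1,\dots,\eta_N$ of length $S$, and a cooling cycle.}
Draw $R$ with $\mathbb P[R=t]=\eta_t/S$, independently of the samples\;
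Apply (\ref{sgd}) with the steps $\eta_1,\dots,\eta_{R-1}$\;
Continue (\ref{sgd}) from $x_R$ with the steps of the cooling cycle\;
\Return the last iterate $x_{\rm out}$\;
\end{algorithm}

\subsection{Convergence results for smooth functions}
The first lemma is deterministic. It bounds the last gradient of a perturbed gradient method. Its proof uses a potential anchored near the final point, as in the analyses of accelerated methods in \cite{lpr}.

\begin{lemma}\label{det}
Let $\eta_1,\dots,\eta_n$ be a schedule of length at most $3/\rho$, and put $h_t=1/L+\sum_{j=t}^n\eta_j$. If $y_{t+1}=y_t-\eta_t(\nabla f(y_t)-u_t)$ with arbitrary vectors $u_t$, then
\[
\|\nabla f(y_{n+1})\|^2\lesssim\min\left\{\frac{f(y_1)-f^*}{h_1},\ \|\nabla f(y_1)\|^2\right\}+\sum_{t=1}^n\frac{\eta_t\|u_t\|^2}{h_t}.
\]
\end{lemma}

We attach to the iterate $x_t$ the \emph{time} $\tau_t=\sum_{j<t}\eta_j$. The second lemma transfers Lemma \ref{det} to SGD through an auxiliary sequence that is pulled towards the iterates. Weights built from the remaining step length also appear in last-iterate bounds for convex objective values \cite{defazio,gs}.

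\begin{lemma}\label{local}
Let $t\le r$ and $\tau_r-\tau_t\le3/\rho$, and put $H=1/L+\tau_r-\tau_t$. Let $V(t,r)$ be the noise factor of $\eta_t,\dots,\eta_{r-1}$. For every square-integrable point $y$ determined by the history before step $t$,
\[
\E\|\nabla f(x_r)\|^2\lesssim\E\min\left\{\frac{f(y)-f^*}{H},\ \|\nabla f(y)\|^2\right\}+\frac{\E\|x_t-y\|^2}{H^2}+\sigma^2V(t,r).
\]
\end{lemma}

The third lemma supplies good points $y$. It is the Moreau envelope argument of \cite{dd}, and we include a proof for completeness.

\begin{lemma}\label{prox}
There are square-integrable points $\hat x_t$, each a function of $x_t$, and numbers $\phi_t\ge0$ with $\phi_1\le\Delta$, such that
\[
G_t:=\E\bigl[\|\nabla f(\hat x_t)\|^2+\rho^2\|x_t-\hat x_t\|^2\bigr]
\quad\text{satisfies}\quad
\tfrac15\eta_tG_t\le\phi_t-\phi_{t+1}+2\rho\sigma^2\eta_t^2 .
\]
\end{lemma}

An \emph{output distribution} is a probability vector $p=(p_1,\dots,p_{N+1})$. For a set $I$ of times, write $\mu(I)=\sum_{r:\tau_r\in I}p_r$. For $k=1,2$, define
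\[
\omega_t=\sup_{a\ge\tau_t}\mu\bigl([a,a+1/\rho]\bigr),\qquad
K_t^{(k)}=\rho^k\omega_t+\sum_{r:\ 0\le\tau_r-\tau_t\le1/\rho}\frac{p_r}{(1/L+\tau_r-\tau_t)^k}.
\]
Thus $\omega_t$ is the largest probability of a window of width $1/\rho$ that starts at or after time $\tau_t$. We can now state the general bound.

\begin{theorem}\label{main}
Take any schedule and any output distribution. Let $\bar x=x_r$ with probability $p_r$, independently of the run. Then
\[
\E\|\nabla f(\bar x)\|^2\lesssim\Phi:=\Delta K_1^{(1)}+\sigma^2\sum_{t=1}^N\eta_t^2K_{t+1}^{(2)}.
\]
\end{theorem}

\begin{proof}
Let $V_r$ be the sum of $\eta_j^2/(1/L+\tau_r-\tau_{j+1})^2$ over all $j<r$ with $\tau_r-\tau_{j+1}\le3/\rho$. If $\tau_r\le3/\rho$, Lemma \ref{local} with $t=1$ and $y=x_1$ gives
\begin{equation}\label{early}
\E\|\nabla f(x_r)\|^2\lesssim\frac{\Delta}{1/L+\tau_r}+\sigma^2V_r .
\end{equation}
If $\tau_r>3/\rho$, let $I_r=\{t:1/\rho\le\tau_r-\tau_t\le3/\rho\}$. All steps are at most $1/\rho$, so the intervals $[\tau_t,\tau_{t+1})$ with $t\in I_r$ cover $[\tau_r-2/\rho,\tau_r-1/\rho]$. Hence $\sum_{t\in I_r}\eta_t\ge1/\rho$. Apply Lemma \ref{local} with $y=\hat x_t$ and average over $t\in I_r$ with weights $\eta_t$. This gives
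\begin{equation}\label{late}
\E\|\nabla f(x_r)\|^2\lesssim\rho\sum_{t\in I_r}\eta_tG_t+\sigma^2V_r .
\end{equation}

Multiply (\ref{early}) and (\ref{late}) by $p_r$ and sum over $r$. The times in $(\tau_t+1/\rho,\tau_t+3/\rho]$ have probability at most $2\omega_t$, so
\[
\sum_{r:\ 0\le\tau_r-\tau_t\le3/\rho}\frac{p_r}{(1/L+\tau_r-\tau_t)^k}\le2K_t^{(k)}.
\]
The terms containing $\Delta$ or $V_r$ therefore add up to at most $2\Phi$.

Since $\tau_t+1/\rho\ge\tau_{t+1}$, the indices $r$ with $t\in I_r$ have probability at most $2\omega_{t+1}$. By Lemma \ref{prox}, the remaining terms add up to at most
\[
2\rho\sum_t\omega_{t+1}\eta_tG_t\le10\rho\sum_t\omega_{t+1}(\phi_t-\phi_{t+1})+20\rho^2\sigma^2\sum_t\omega_{t+1}\eta_t^2 .
\]
The $\omega_t$ are nonincreasing and the $\phi_t$ are nonnegative. Summation by parts thus bounds the first sum on the right by $\omega_1\Delta$, and the right side is at most $20\Phi$.
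\end{proof}

For $\rho=L$ and $p_t=\eta_t/S$, we have $\omega_t\le2/(LS)$ and $\Phi\lesssim(\Delta+L\sigma^2\sum_t\eta_t^2)/S$. With Lemma \ref{cycles}(a), this recovers (\ref{old}). The random restart replaces $L$ by $\rho$ in this expression.

\begin{theorem}\label{random}
If its cooling cycle has noise factor $V'$, Algorithm \ref{alg} guarantees
\[
\E\|\nabla f(x_{\rm out})\|^2\lesssim\frac{\Delta+\rho\sigma^2\sum_{t=1}^N\eta_t^2}{S}+\sigma^2V'.
\]
\end{theorem}

\begin{proof}
Given $R=t$, the schedule is deterministic and $x_t$ has the same law as in the uninterrupted run. Apply Lemma \ref{local} to the cooling cycle, with $y=\hat x_t$. Since $H\ge1/\rho$, the conditional expectation of $\|\nabla f(x_{\rm out})\|^2$ is $O(G_t+\sigma^2V')$. Now average with the weights $\eta_t/S$ and sum the inequality of Lemma \ref{prox}.
\end{proof}

Using the logarithmic step size in both stages gives the direct improvement of (\ref{old}).

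\begin{corollary}\label{logcor}
Let $T\ge C_0\kappa\ln(e\kappa)$ and $c\ge1$. Run Algorithm \ref{alg} with two logarithmic cycles of parameter $T$: the first with $\eta_0=1/(cL)$, and the second a cooling cycle. After fewer than $2T$ steps,
\[
\E\|\nabla f(x_{\rm out})\|^2\lesssim\frac{cL\Delta\ln T}{T}+\frac\rho L\cdot\frac{\sigma^2}{c\ln T}+\frac{\sigma^2\sqrt\kappa}{T}.
\]
For $c=\max\{1,\ \sigma\sqrt{\rho T/\Delta}/(L\ln T)\}$, this gives
\[
\E\|\nabla f(x_{\rm out})\|^2\lesssim\sigma\sqrt{\frac{\rho\Delta}{T}}+\frac{L\Delta\ln T+\sigma^2\sqrt\kappa}{T}.
\]
\end{corollary}

Theorem \ref{main} also covers periodic restarts. The bound of \cite[Corollary 3.2]{source} grows linearly with the number $l$ of cycles, while the following one decreases with $l$.

\begin{corollary}[SGD with warm restarts]\label{warm}
Repeat a cooling cycle with noise factor $V$ a total of $l$ times, and let $\bar x$ be the end of a uniformly chosen cycle. Then $\E\|\nabla f(\bar x)\|^2\lesssim\rho\Delta/l+\sigma^2V$.
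\end{corollary}

\begin{corollary}\label{complexity}
Let $\eps^2\le\rho\Delta$. Up to absolute constants, the following numbers of steps give an expected squared gradient norm of at most $\eps^2$:
\begin{align*}
&\text{equal logarithmic cycles:}&&\frac{L\Delta}{\eps^2}\ln(e\kappa)+\frac{\sqrt{L\rho}\,\Delta\sigma^2}{\eps^4},\\
&\text{equal geometric cycles:}&&\frac{L\Delta}{\eps^2}+\frac{\rho\Delta\sigma^2}{\eps^4}\ln^2(e\kappa),\\
&\text{Algorithm \ref{alg} with a geometric cooling cycle:}&&\frac{L\Delta+\sigma^2\ln^2(e\kappa)}{\eps^2}+\frac{\rho\Delta\sigma^2}{\eps^4}.
\end{align*}
\end{corollary}

\section{Worst-Case Results}\label{sec:lower}
\subsection{Test problems}
Fix a schedule. A \emph{test problem} consists of a starting point and a sum $f=\frac12(f_1+f_2)$ of two $C^1$ functions, in any finite dimension, with the following properties.
\begin{itemize}
\item Assumptions 1 and 3 hold, and $\|\nabla f_i-\nabla f\|\le\sigma$ everywhere. Hence uniform sampling satisfies Assumption 2.
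\item The vector $(\|\nabla f(x_r)\|^2)_{r\le N+1}$ is the same on every sample path. We call it the \emph{profile} of the problem.
\end{itemize}
As in \cite{ds,gs}, our construction sends the noise of each step into a new coordinate. We shape that coordinate so that its gradient peaks at times of high output probability. Define
\[
\uK_t^{(k)}=\max\left\{\rho^k\omega_t,\ \sup_{s\ge1/L}\frac{\mu([\tau_t,\tau_t+s])}{s^k}\right\},\qquad
\uPhi=\Delta\uK_1^{(1)}+\sigma^2\sum_{t=1}^N\eta_t^2\uK_{t+1}^{(2)} .
\]

\begin{lemma}\label{instance}
For every schedule and every output distribution, some test problem has $\E\|\nabla f(\bar x)\|^2\gtrsim\uPhi$.
\end{lemma}

\begin{theorem}\label{tight}
Fix a schedule and an output distribution. Let $\mathcal W$ be the supremum of $\E\|\nabla f(\bar x)\|^2$ over all problems that satisfy Assumptions 1--3. Then $\Phi/\ln(e\kappa)\lesssim\mathcal W\lesssim\Phi$. In particular, on the class of all $L$-smooth functions, where $\rho=L$,
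\begin{equation}\label{formula}
\mathcal W\asymp L\Delta\,\omega_1+L^2\sigma^2\sum_{t=1}^N\eta_t^2\,\omega_{t+1}.
\end{equation}
\end{theorem}

\begin{proof}
In the sum that defines $K_t^{(k)}$, the terms with $2^i\le1+L(\tau_r-\tau_t)<2^{i+1}$ contribute at most $4\uK_t^{(k)}$. Only $0\le i\le\log_2(1+\kappa)$ can occur, so $\Phi\lesssim\ln(e\kappa)\uPhi$. Now apply Lemma \ref{instance} and Theorem \ref{main}. For $\rho=L$ we have $L^k\omega_t\le K_t^{(k)}\le2L^k\omega_t$, which gives (\ref{formula}).
\end{proof}

\subsection{Methods}
We next bound entire families of methods from below. For this we need the function
\[
Q(\tau)=\sup_{s\ge1/L}\frac{\sqrt{\mu((\tau,\tau+s])}}{s}
\]
and the windows $J_j=[j/\rho,(j+1)/\rho)$. The following estimate holds however the probability is arranged inside a window.

\begin{lemma}\label{maximal}
For every output distribution and every $j\ge2$,
\[
\int_{J_{j-2}\cup J_{j-1}\cup J_j}Q(\tau)\,d\tau\ge\tfrac18\sqrt{\mu(J_j)}\,\ln(e\kappa).
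\]
\end{lemma}

\begin{theorem}\label{lower}
There is an absolute constant $c_0>0$ such that the following holds for $\eps^2\le c_0\rho\Delta$ and every schedule with $N$ steps. Suppose that $\min_r\|\nabla f(x_r)\|\le\eps$ on every test problem. Then:
\begin{enumerate}
\item[(a)] $N\gtrsim\dfrac{L\Delta}{\eps^2}+\dfrac{\rho\Delta\sigma^2}{\eps^4}\ln^2(e\kappa)$.
\item[(b)] If the schedule repeats a logarithmic cycle, with any $\eta_0$, $T$ and $l\ge1$, then $N\gtrsim\sqrt{L\rho}\,\Delta\sigma^2/\eps^4$.
\item[(c)] If the distribution $p_t=\eta_t/S$ gives $\E\|\nabla f(\bar x)\|^2\le\eps^2$ on every test problem, then $N\gtrsim L\Delta\sigma^2/\eps^4$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first pass from the best iterate to a fixed output distribution. Take two test problems, with components $f_i,f_i'$ and starting points $x_1,x_1'$, and let $0<w<1$. The components
\[
wf_i\bigl(x/\sqrt w\bigr)+(1-w)f_i'\bigl(x'/\sqrt{1-w}\bigr)
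\]
and the starting point $(\sqrt w\,x_1,\sqrt{1-w}\,x_1')$ form a test problem. Its profile is the corresponding convex combination of the two profiles. So the set of profiles is convex, and by hypothesis it does not meet $(\eps^2,\infty)^{N+1}$. A separating hyperplane has a nonnegative normal, which we scale to a probability vector $p$. Then $\sum_rp_r\|\nabla f(x_r)\|^2\le\eps^2$ on every test problem, and Lemma \ref{instance} gives $\uPhi\lesssim\eps^2$.

Put $m=\rho\Delta/\eps^2$ and $P_j=\mu(J_j)$. The first term of $\uPhi$ shows that $P_j\le\omega_1\lesssim1/m$. For small $c_0$ it follows that $\sum_{j\ge2}P_j\ge1/2$, and hence
\begin{equation}\label{spread}
\sum_{j\ge2}\sqrt{P_j}\gtrsim\sqrt m .
\end{equation}

(a) At least $1/(2\omega_1)$ windows with $j\ge2$ carry positive probability. Therefore $N/L\ge\tau_{N+1}\gtrsim m/\rho$, which gives the first term. Next, $Q^2\le\uK_{t+1}^{(2)}$ on $[\tau_t,\tau_{t+1})$, and $Q=0$ on $[\tau_{N+1},\infty)$. By Lemma \ref{maximal}, (\ref{spread}) and the Cauchy--Schwarz inequality,
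\[
m\ln^2(e\kappa)\lesssim\left(\int_0^\infty Q\right)^2\le N\sum_t\eta_t^2\uK_{t+1}^{(2)}\lesssim\frac{N\eps^2}{\sigma^2}.
\]

(b) Let $N_j$ be the number of steps $t$ with $\tau_t\in J_{j-2}\cup J_{j-1}\cup J_j$, so that $\sum_jN_j\le3N$. Fix $r$ with $\tau_r\in J_j$ and $j\ge2$, and define $\Lambda$ at $x_r$ as in Lemma \ref{cycles}(b). Let $n_r$ and $n_r'$ be the least integers with $\Lambda(n_r)>1/L$ and $\Lambda(n_r')>1/\rho$. Then $\Lambda(n_r)\le2/L$ and $\Lambda(n_r')\le2/\rho$, so $n_r\le n_r'\le N_j$. Lemma \ref{cycles}(b) now gives $\sqrt\kappa\lesssim N_j/n_r$.

Each of the $n_r$ steps $t$ just before $x_r$ has $\tau_r\in[\tau_{t+1},\tau_{t+1}+1/L]$. By Cauchy--Schwarz, the sum of $L^2\eta_t^2$ over these steps is at least $1/n_r$. Taking $s=1/L$ in $\uK^{(2)}_{t+1}$, we obtain
\[
\frac{\eps^2}{\sigma^2}\gtrsim\sum_{r:\ \tau_r\ge2/\rho}\frac{p_r}{n_r}\gtrsim\sqrt\kappa\sum_{j\ge2,\ P_j>0}\frac{P_j}{N_j}\ge\frac{\sqrt\kappa}{3N}\Bigl(\sum_{j\ge2}\sqrt{P_j}\Bigr)^2\gtrsim\frac{\sqrt\kappa\,m}{N}.
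\]

(c) Now let $p_t=\eta_t/S$. Lemma \ref{instance} again gives $\uPhi\lesssim\eps^2$, and $\mu([\tau_t,\tau_t+1/L])\ge\min\{1/L,S-\tau_t\}/S$. Hence $\eps^2\gtrsim\Delta\min\{1/S,L\}$. For small $c_0$, this forces $S\ge4/L$ and $\eps^2\gtrsim\Delta/S$. The steps with $\tau_{t+1}\le S-1/L$ have total length at least $S/2$, and each has $\uK_{t+1}^{(2)}\ge L/S$. By Cauchy--Schwarz, $\eps^2\gtrsim L\sigma^2S/N$. Multiplying the two bounds on $\eps^2$ finishes the proof.
\end{proof}

\subsection{Results and Discussion}
Comparing Sections 3 and 4 gives the following conclusions.
\begin{itemize}
\item Theorem \ref{lower}(c) shows that no schedule removes $L$ from the leading term while the output rule of \cite{gl,source} is kept.
\item Parts (a) and (b) match Corollary \ref{complexity}: part (a) for all $\eps^2\le c_0\rho\Delta$, and part (b) in the leading term. Below these thresholds there is a test problem on which every iterate of every run has gradient norm above $\eps$. No rule for selecting an iterate can avoid them.
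\item The leading term of Corollary \ref{logcor} is optimal. Arjevani et al.\ \cite{arj} prove the following for $\eps^2$ below a small constant times $\rho\Delta$. Every randomized algorithm needs $\Omega(\rho\Delta\sigma^2/\eps^4)$ unbiased stochastic gradients of variance at most $\sigma^2$ to ensure $\E\|\nabla f\|\le\eps$ on all $\rho$-smooth functions with gap $\Delta$, in high enough dimension. These functions satisfy Assumption 1.
\item Formula (\ref{formula}) quantifies the argument of \cite{source} that logarithmic steps suit late outputs better than cosine steps. Let $\rho=L$, and tune either schedule so that $L\sigma^2\sum_t\eta_t^2\lesssim\Delta$. Then $\mathcal W\asymp L\Delta\omega_1$. Among distributions on a final segment of length $S'$, the least $\omega_1$ is of order $1/(1+LS')$: a covering by windows gives the lower bound, and $p_t\propto\eta_t$ attains it. The last $\alpha T\ge2$ steps have $S'\asymp\alpha^2S$ for the logarithmic schedule, by (\ref{head}) below, and $S'\asymp\alpha^3S$ for the cosine schedule. When $\alpha^3LS\ge1$, the best guarantees are therefore of order $\Delta/(\alpha^2S)$ and $\Delta/(\alpha^3S)$, respectively.
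\end{itemize}

\section{Conclusion}
We extended the convergence theorem for the logarithmic step size to a formula that is sharp, on $L$-smooth functions, for every schedule and every output distribution. When the negative curvature is at most $\rho$, the factor $L$ in the complexity becomes $\sqrt{L\rho}$ for equal logarithmic cycles, $\rho\ln^2(eL/\rho)$ for the best deterministic schedule, and $\rho$ after one random restart. Each of these orders is optimal in its class.

The four orders coincide when $\rho=L$, as \cite{arj} requires. Our schedules use a known bound $\rho$, the absolute constants are not optimized, and we report no experiments. Two questions remain open. One is to close the factor $\ln(e\kappa)$ in Theorem \ref{tight} for an arbitrary schedule and output distribution when $\rho\ll L$. The other is to treat steps larger than $1/L$.

\subsection*{Appendix A}

\begin{proof}[Proof of Lemma \ref{cycles}]
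For $1\le q\le t\le T-1$ and $\ell=\ln(T/t)$, we claim that
\begin{equation}\label{head}
\sum_{i=0}^{q-1}\ln\frac{T}{t-i}=q\ell+\sum_{i=0}^{q-1}\ln\frac t{t-i}\asymp q\ell+\frac{q^2}{T}.
\end{equation}
The lower bound follows from $\ell\ge1/T$ and $\ln\frac t{t-i}\ge i/T$. For the upper bound, put $u=q/t$. The second sum is at most
\[
\int_0^q\ln\frac t{t-x}\,dx=t\bigl(u+(1-u)\ln(1-u)\bigr)\le\frac{q^2}t .
\]
This is at most $2q^2/T$ if $t\ge T/2$, and at most $q\le q\ell/\ln2$ otherwise. This proves (\ref{head}). With $t=T-1$, it shows that the last $q$ steps of a cycle have length of order $\gamma q^2/T$.

(a) The case $q=T-1$ gives $S\asymp\gamma T$. Also $\sum_t\eta_t^2\le\gamma^2\int_0^T\ln^2(T/x)\,dx=2\gamma^2T$. Since $\eta_t\le1/L$, for $t=T-q$ we have
\[
1/L+\sum_{j>t}\eta_j\ge\frac12\Bigl(1/L+\sum_{j\ge t}\eta_j\Bigr)\gtrsim\frac1L+\frac{\gamma q^2}T .
\]
If $q\le T/2$, then $\eta_t\le2\gamma q/T$. Up to a constant, these steps contribute to $V$ at most
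\[
\frac\gamma T\int_0^\infty\frac{dq}{1/L+\gamma q^2/T}=\frac\pi2\sqrt{\frac{L\gamma}T}\asymp\frac{\sqrt{LS}}T .
\]
The other steps contribute $O(\gamma^2T/(\gamma T)^2)=O(1/T)$. Finally, $S=2/\rho$ requires $\eta_0\asymp\ln T/(\rho T)$. This is at most $1/L$ when $T\ge C_0\kappa\ln(e\kappa)$ and $C_0$ is large.

(b) Suppose that the step just before the fixed iterate has index $t$ in its cycle. Put $\zeta(q)=q\min\{q/T,1\}$. By (\ref{head}) and periodicity, the $q$ steps that precede the end of a cycle have length of order $\gamma\zeta(q)$, also when they span several cycles. Moreover, $\zeta(a)+\zeta(b)\asymp\zeta(a+b)$ for $a,b\ge0$. Splitting $\Lambda(n)$ at the start of the current cycle gives
\[
\Lambda(n)\asymp\gamma\bigl(\min\{n,t\}\ln(T/t)+\zeta(n)\bigr).
\]
The right side divided by $n^2$ is nonincreasing in $n$.

(c) The length is at most $2/\rho+1/L\le3/\rho$. The ratios $r_t=\eta_t/(1/L+\sum_{j>t}\eta_j)$ satisfy $r_t\le\theta\le1$ and $\prod_t(1+r_t)=1+LS\le4\kappa$. Hence $\sum_tr_t\le2\ln(4\kappa)$ and $V=\sum_tr_t^2\le2\theta\ln(4\kappa)$. At most $3\kappa$ steps equal $1/L$. All others have $r_t=\theta$, so there are at most $2\ln(4\kappa)/\theta$ of them.
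\end{proof}

\begin{proof}[Proof of Lemma \ref{det}]
Let $S$ be the length of the schedule. Write $H=h_1$, $y=y_{n+1}$, $\bar g=\nabla f(y)$, $b=\|\nabla f(y_1)\|$ and $U=\sum_t\eta_t\|u_t\|^2/h_t$. Note that $\rho S\le3$ and $\rho H\le4$. By (\ref{lip}),
\[
\|y_{t+1}-y_1\|\le(1+\rho\eta_t)\|y_t-y_1\|+\eta_t(b+\|u_t\|).
\]
Cauchy--Schwarz gives $\sum_t\eta_t\|u_t\|\le H\sqrt U$, and therefore
\begin{equation}\label{dist}
\|y-y_1\|\le e^3H(b+\sqrt U).
\end{equation}
If $LS\le9$, then $LH\le10$ and $\|\bar g\|\le b+L\|y-y_1\|\lesssim b+\sqrt U$. Since $b^2\le2L(f(y_1)-f^*)\le20(f(y_1)-f^*)/H$, the lemma follows in this case.

From now on let $LS>9$, so that $\rho<L/3$. Put $A=\max\{f(y_1)-f(y),0\}$ and $B=A/H+U$. Clearly $A\le f(y_1)-f^*$. By Assumption 1 and (\ref{dist}), we also have
\[
A\le b\|y-y_1\|+\frac\rho2\|y-y_1\|^2\lesssim H(b^2+U).
\]
It therefore suffices to prove $\|\bar g\|^2\lesssim B$.

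\emph{Step 1: passing to a convex function.} Let $v_t=\nabla f(y_t)-u_t$. Smoothness and $\eta_t\le1/L$ give
\[
f(y_{t+1})-f(y_t)\le-\eta_t\langle v_t+u_t,v_t\rangle+\frac{\eta_t}2\|v_t\|^2\le-\frac{\eta_t}4\|v_t\|^2+\eta_t\|u_t\|^2 .
\]
Summing gives $\sum_t\eta_t\|v_t\|^2\le4HB$. By Cauchy--Schwarz, $\|y_t-y\|^2\le4h_tHB$.

The function $F=f+\frac\rho2\|\cdot-y\|^2$ is convex, its gradient is $\frac43L$-Lipschitz, and $\nabla F(y)=\bar g$. We have $v_t=\nabla F(y_t)-\tilde u_t$ with $\tilde u_t=u_t+\rho(y_t-y)$, and
\begin{equation}\label{convexified}
\sum_t\frac{\eta_t\|\tilde u_t\|^2}{h_t}\le2U+8\rho^2SHB\lesssim B,\qquad
\frac{F(y_1)-F(y)}H\le\frac AH+2\rho HB\lesssim B .
\end{equation}

\emph{Step 2: the potential.} Set $z=y-\bar g/(4L)$ and
\[
W_t=\frac{F(y_t)-F(z)}{h_t}-\frac{\|y_t-z\|^2}{2h_t^2}.
\]
Fix $t\le n$ and abbreviate
\[
\lambda=\frac{\eta_t}{h_t}\le\frac12,\quad g=\nabla F(y_{t+1}),\quad\delta=g-\nabla F(y_t),\quad q=\frac{y_{t+1}-z}{h_{t+1}},\quad w=v_t-q .
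\]
Then $(y_t-z)/h_t=q+\lambda w$ and $g-q=w+\delta+\tilde u_t$. Also $1/h_{t+1}-1/h_t=\lambda/h_{t+1}$, so
\[
W_t-W_{t+1}=\frac{F(y_t)-F(y_{t+1})}{h_t}-\lambda\,\frac{F(y_{t+1})-F(z)}{h_{t+1}}-\lambda\langle q,w\rangle-\frac{\lambda^2}2\|w\|^2 .
\]
Inequality (\ref{coco}) gives $F(y_t)-F(y_{t+1})\ge\eta_t\langle g,v_t\rangle+\frac38\eta_t\|\delta\|^2$. Convexity gives $F(y_{t+1})-F(z)\le h_{t+1}\langle g,q\rangle$. Hence
\begin{align*}
\frac{W_t-W_{t+1}}\lambda&\ge\langle g-q,w\rangle-\frac\lambda2\|w\|^2+\frac38\|\delta\|^2\\
&\ge\frac34\|w\|^2+\langle\delta,w\rangle+\frac38\|\delta\|^2+\langle\tilde u_t,w\rangle
\ge\frac1{12}\|w\|^2+\langle\tilde u_t,w\rangle\ge-3\|\tilde u_t\|^2 .
\end{align*}

\emph{Step 3: summation.} Sum over $t$, use $h_{n+1}=1/L$, and drop the negative term of $W_1$. By (\ref{convexified}),
\[
\Bigl(L-\frac1H\Bigr)\bigl(F(y)-F(z)\bigr)-\frac{\|\bar g\|^2}{32}\le\frac{F(y_1)-F(y)}H+3\sum_t\frac{\eta_t\|\tilde u_t\|^2}{h_t}\lesssim B .
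\]
Smoothness of $F$ gives $F(y)-F(z)\ge5\|\bar g\|^2/(24L)$, and $L-1/H\ge9L/10$. So the left side is at least $\frac5{32}\|\bar g\|^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{local}]
Shift the indices so that $t=1$ and $r=n+1$, and define $h_j$ as in Lemma \ref{det}. Starting from $y_1=y$, set
\[
D_j=x_j-y_j-\eta_j\bigl(\nabla f(x_j)-\nabla f(y_j)\bigr),\qquad\beta_j=1-\frac{h_{j+1}^2}{h_j^2}\le\frac{2\eta_j}{h_j},\qquad u_j=\frac{\beta_jD_j}{\eta_j},
\]
and $y_{j+1}=y_j-\eta_j(\nabla f(y_j)-u_j)$. Then $D_j$ is determined before step $j$, and
\[
x_{j+1}-y_{j+1}=(1-\beta_j)D_j-\eta_j\xi_j .
\]
Put $a_j=\E\|x_j-y_j\|^2/h_j^2$ and $\hat a_j=\E\|D_j\|^2/h_j^2$. By (\ref{lip}), $\hat a_j\le e^{2\rho\eta_j}a_j$. By Assumption 2,
\[
a_{j+1}\le(1-\beta_j)\hat a_j+\sigma^2\eta_j^2/h_{j+1}^2 .
\]
Thus $Z_j=a_j+\sum_{i<j}\beta_i\hat a_i$ satisfies $Z_{j+1}\le e^{2\rho\eta_j}Z_j+\sigma^2\eta_j^2/h_{j+1}^2$. It follows that $Z_{n+1}\le e^6(a_1+\sigma^2V(1,n+1))$. This quantity controls both error terms:
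\[
L^2\E\|x_{n+1}-y_{n+1}\|^2=a_{n+1}\le Z_{n+1},\qquad
\E\sum_j\frac{\eta_j\|u_j\|^2}{h_j}=\sum_j\frac{h_j}{\eta_j}\beta_j^2\hat a_j\le2Z_{n+1}.
\]
To finish, use $\|\nabla f(x_{n+1})\|^2\le2\|\nabla f(y_{n+1})\|^2+2L^2\|x_{n+1}-y_{n+1}\|^2$, apply Lemma \ref{det} on each sample path, and take expectations.
\end{proof}

\begin{proof}[Proof of Lemma \ref{prox}]
If $\rho>L/3$, take $\hat x_t=x_t$ and $\phi_t=\E f(x_t)-f^*$. Smoothness, Assumption 2 and $\eta_t\le1/L$ give the usual inequality $\frac12\eta_tG_t\le\phi_t-\phi_{t+1}+\frac12L\sigma^2\eta_t^2$, which implies the claim.

If $\rho\le L/3$, let $\hat x_t$ minimize $\Psi_t=f+\rho\|\cdot-x_t\|^2$, and put $\phi_t=\E\Psi_t(\hat x_t)-f^*$. Then $\phi_t\ge0$ and $\phi_1\le\Delta$. The function $\Psi_t$ has curvature in $[\rho,L+2\rho]$, and $\hat x_t$ is a Lipschitz function of $x_t$. Since $\nabla f(\hat x_t)=2\rho(x_t-\hat x_t)$, we have $G_t=5\rho^2\E\|x_t-\hat x_t\|^2$.

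Now $\nabla\Psi_t(x_t)=\nabla f(x_t)$, $\nabla\Psi_t(\hat x_t)=0$ and $\eta_t(L+3\rho)\le2$. So (\ref{lip}) gives $\|x_t-\eta_t\nabla f(x_t)-\hat x_t\|\le(1-\rho\eta_t)\|x_t-\hat x_t\|$. Consequently,
\[
\phi_{t+1}\le\E\bigl[f(\hat x_t)+\rho\|x_{t+1}-\hat x_t\|^2\bigr]-f^*\le\phi_t-\rho^2\eta_t\E\|x_t-\hat x_t\|^2+\rho\sigma^2\eta_t^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollaries \ref{logcor}--\ref{complexity}]
For Corollary \ref{logcor}, Theorem \ref{random} and Lemma \ref{cycles}(a) give the bound $\Delta/(\gamma T)+\rho\sigma^2\gamma+\sigma^2\sqrt\kappa/T$. Substitute $\gamma=1/(cL\ln T)$.

For Corollary \ref{warm}, the cycle ends are at least $2/\rho$ apart, and the first occurs at time at least $2/\rho$. Thus $\omega_t\le1/l$ and $K_1^{(1)}\le\rho/l$. Suppose that step $t$ belongs to the cycle that ends at $x_r$, and put $h=1/L+\tau_r-\tau_{t+1}\le4/\rho$. Then $K_{t+1}^{(2)}\le(\rho^2+h^{-2})/l\le17/(lh^2)$. Hence $\Phi\le\rho\Delta/l+17\sigma^2V$, and Theorem \ref{main} applies.

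For Corollary \ref{complexity}, let $C$ be a large absolute constant. The first two lines follow from Corollary \ref{warm} and Lemma \ref{cycles} with $l=\lceil C\rho\Delta/\eps^2\rceil$ and, respectively,
\[
T=\left\lceil C\kappa\ln(e\kappa)+\frac{C\sqrt\kappa\,\sigma^2}{\eps^2}\right\rceil,\qquad
\theta=\min\left\{1,\frac{\eps^2}{C\sigma^2\ln(e\kappa)}\right\}.
\]
For the third line, apply Theorem \ref{random} with the same $\theta$. As the first schedule, take $\lceil C\Delta/(\eta\eps^2)\rceil$ steps equal to $\eta=\min\{1/L,\eps^2/(C\rho\sigma^2)\}$, and note that $\kappa\le L\Delta/\eps^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{instance}]
\emph{Step 1: one coordinate.} Put $\eta_{N+1}=1/L$ and fix $t\le N+1$. Call a pair $(a,\nu)$ admissible if either $a=\tau_t$ and $0<\nu\le L$, or $a\ge\tau_t$ and $\nu=\rho$. By definition, $\uK_t^{(k)}$ is the supremum of $\nu^k\mu([a,a+1/\nu])$ over admissible pairs. For such a pair and an amplitude $A>0$, set
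\[
b_r=Ae^{-\nu|\tau_r-a|/2},\qquad z_r=\sum_{j=r}^{N+1}\eta_jb_j\qquad(t\le r\le N+1),
\]
and $b_{N+2}=z_{N+2}=0$. Admissibility gives
\[
(1-L\eta_r)b_r\le b_{r+1}\le(1+\rho\eta_r)b_r\qquad(t\le r\le N+1),
\]
because $e^{-x/2}\ge1-x$ and $e^{x/2}\le1+x$ on $[0,1]$.

Let $\psi_t$ be the even function with $\psi_t(0)=0$ whose derivative equals $b_r$ at $z_r$, is affine between these points, and is constant on $[z_t,\infty)$. On $[z_{r+1},z_r]$ the derivative has slope $(b_r-b_{r+1})/(\eta_rb_r)\in[-\rho,L]$. So $\psi_t$ is nonnegative and has curvature in $[-\rho,L]$. A gradient step of size $\eta_r$ maps $\pm z_r$ to $\pm z_{r+1}$. Since $\nu\eta_r\le1$, comparison with integrals gives
\begin{equation}\label{size}
z_t\le e^{1/2}\,\frac{4A}\nu\le\frac{7A}\nu,\qquad
\psi_t(z_t)\le\frac32\sum_{r=t}^{N+1}\eta_rb_r^2\le\frac{3eA^2}\nu\le\frac{9A^2}\nu .
\end{equation}
Moreover, $\sum_{r\ge t}p_rb_r^2\ge e^{-1}A^2\mu([a,a+1/\nu])$.

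\emph{Step 2: the objective.} Let $f(x)=\sum_{t=1}^{N+1}\psi_t(x^{(t)})$ on $\R^{N+1}$. For $\psi_1$, choose a pair that attains at least half of $\uK_1^{(1)}$, and choose $A$ so that $\psi_1(z_1)=\Delta$. Then $A^2\ge\nu\Delta/9$ by (\ref{size}). For $\psi_{t+1}$, choose a pair that attains at least half of $\uK_{t+1}^{(2)}$, and choose $A$ so that $z_{t+1}=\eta_t\sigma$. Then $A\ge\nu\eta_t\sigma/7$.

Start the first coordinate at its point $z_1$ and all others at $0$. Let the noise be $\xi_t=\pm\sigma\mathbf e_{t+1}$ with independent fair signs, where $\mathbf e_i$ is the $i$-th unit vector. Coordinate $t+1$ stays at $0$ until step $t$ moves it to $\pm\eta_t\sigma$. It then follows its points $\pm z_r$. The gradient norms do not depend on the signs. Adding the contributions of the coordinates gives $\sum_rp_r\|\nabla f(x_r)\|^2\gtrsim\uPhi$.

\emph{Step 3: the two components.} Let $X_t$ be the finite set of possible values of $x_t$. Its points have exactly $t$ nonzero coordinates, so the sets $X_t$ are disjoint. Choose $\delta>0$ so that the balls of radius $\delta$ around all these points are disjoint. Define the $C^1$ function
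\[
\chi(x)=\sigma\sum_{t=1}^N\sum_{v\in X_t}\langle\mathbf e_{t+1},x-v\rangle\left(1-\frac{\|x-v\|^2}{\delta^2}\right)_+^2 .
\]
In the ball around $v\in X_t$, put $u=\|x-v\|^2/\delta^2$. There $\nabla\chi(x)$ is the image of $\sigma\mathbf e_{t+1}$ under a symmetric matrix with eigenvalues $(1-u)^2$ and $(1-u)(1-5u)$. Both lie in $[-1,1]$. Hence $\|\nabla\chi\|\le\sigma$ everywhere, and $\nabla\chi(v)=\sigma\mathbf e_{t+1}$. The components $f_1=f+\chi$ and $f_2=f-\chi$ produce the noise of Step 2.
\end{proof}

\begin{proof}[Proof of Lemma \ref{maximal}]
We use the identity of F.~Riesz for the one-sided maximal function \cite{riesz}; see also \cite[Chapter 3]{ss}. If $w\ge0$ is integrable on $\R$ and $w^*(\tau)=\sup_{s>0}\frac1s\int_\tau^{\tau+s}w$, then
\begin{equation}\label{sun}
\bigl|\{w^*>\alpha\}\bigr|=\frac1\alpha\int_{\{w^*>\alpha\}}w\qquad\text{for all }\alpha>0 .
\end{equation}

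The integral of $Q$ is invariant under a change of the time unit, so assume $L=1$ and $J_j=[a,a+\kappa)$. We may assume $\mu(J_j)>0$. Restricting $\mu$ to $J_j$ can only decrease $Q$, and both sides of the claim scale in the same way with the total mass. So let $\mu$ be a probability measure on $J_j$, and put $I=\int_{a-2\kappa}^{a+\kappa}Q$.

The function $w(\tau)=\mu((\tau,\tau+1])$ is a right-continuous probability density that vanishes outside $[a-1,a+\kappa)$. It satisfies $w\le w^*$ and $\sqrt w\le Q$. Since probabilities are at most their square roots,
\[
\int_\tau^{\tau+s}w\le\min\{s,1\}\,\mu((\tau,\tau+s+1])\le\min\{s,1\}(s+1)Q(\tau)\le2sQ(\tau).
\]
Thus $w^*\le2Q$.

For $\alpha\le1/(4I^2)$, we have $\int_{\{w\le\alpha\}}w\le\sqrt\alpha\int\sqrt w\le\sqrt\alpha\,I\le1/2$. Then (\ref{sun}) gives $|\{w^*>\alpha\}|\ge1/(2\alpha)$. For $\alpha\ge1/\kappa$, the set $\{w^*>\alpha\}$ lies in $[a-1-\kappa,a+\kappa]\subset[a-2\kappa,a+\kappa]$. Integrating over $1/\kappa\le\alpha\le1/(4I^2)$ yields
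\[
2I\ge\int_{a-2\kappa}^{a+\kappa}w^*\ge\frac12\ln\frac\kappa{4I^2}.
\]
If this range of $\alpha$ is empty, the logarithm is negative and the inequality still holds. Therefore $\ln\kappa\le4I+2\ln(2I)\le8I-2$, which gives $I\ge\frac18\ln(e\kappa)$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{rm} H.~Robbins and S.~Monro. A stochastic approximation method. \emph{Annals of Mathematical Statistics}, 22, 1951.
\bibitem{ge} R.~Ge, S.~M. Kakade, R.~Kidambi and P.~Netrapalli. The step decay schedule: a near optimal, geometrically decaying learning rate procedure for least squares. \emph{NeurIPS}, 2019.
\bibitem{wang} X.~Wang, S.~Magn\'usson and M.~Johansson. On the convergence of step decay step-size for stochastic optimization. \emph{NeurIPS}, 2021.
\bibitem{sgdr} I.~Loshchilov and F.~Hutter. SGDR: stochastic gradient descent with warm restarts. \emph{ICLR}, 2017.
\bibitem{source} M.~Soheil Shamaee, S.~Fathi Hafshejani and Z.~Saeidian. New logarithmic step size for stochastic gradient descent. arXiv:2404.01257, 2024.
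\bibitem{gl} S.~Ghadimi and G.~Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. \emph{SIAM Journal on Optimization}, 23, 2013.
\bibitem{li} X.~Li, Z.~Zhuang and F.~Orabona. A second look at exponential and cosine step sizes: simplicity, adaptivity, and performance. \emph{ICML}, 2021.
\bibitem{ds} Y.~Drori and O.~Shamir. The complexity of finding stationary points with stochastic gradient descent. \emph{ICML}, 2020.
\bibitem{arj} Y.~Arjevani, Y.~Carmon, J.~C. Duchi, D.~J. Foster, N.~Srebro and B.~Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Mathematical Programming}, 199, 2023.
\bibitem{dd} D.~Davis and D.~Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. \emph{SIAM Journal on Optimization}, 29, 2019.
\bibitem{az} Z.~Allen-Zhu. How to make the gradients small stochastically: even faster convex and nonconvex SGD. \emph{NeurIPS}, 2018. arXiv:1801.02982.
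\bibitem{gs} B.~Grimmer and Q.~Shen. Exact theory and optimal stepsizes for stochastic gradient descent in smooth convex minimization. arXiv:2610.42048, 2026.
\bibitem{nest} Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{lpr} J.~Lee, C.~Park and E.~K. Ryu. A geometric structure of acceleration and its role in making gradients small fast. \emph{NeurIPS}, 2021.
\bibitem{defazio} A.~Defazio, A.~Cutkosky, H.~Mehta and K.~Mishchenko. Optimal linear decay learning rate schedules and further refinements. arXiv:2310.07831, 2023.
\bibitem{riesz} F.~Riesz. Sur un th\'eor\`eme de maximum de MM. Hardy et Littlewood. \emph{Journal of the London Mathematical Society}, 7, 1932.
\bibitem{ss} E.~M. Stein and R.~Shakarchi. \emph{Real Analysis}. Princeton University Press, 2005.
\end{thebibliography}

\end{document}
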